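\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumptions}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On Greedy Scheduling with ON/OFF Fading:\\ A Short Proof without Fluid Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reddy, Sanghavi and Shakkottai showed that the Fading Local Pooling Factor
(F-LPF) governs the throughput of Greedy Maximal Scheduling (GMS) in single-hop
networks with ON/OFF channels and bounded arrivals. The efficiency ratio of GMS
is at least the F-LPF for i.i.d.\ inputs, and at most the F-LPF when only the
long-term averages of the inputs are prescribed. Their proof uses fluid limits
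for the first bound, and a periodic pattern built from rational approximations
for the second.

We give a short, elementary proof of both bounds. A gap in the sorted queue
lengths bounds the longest queue, on every sample path, by a constant plus the
maxima of finitely many random walks with negative drift. For the converse, each
slot's arrivals are read off a random schedule drawn for the next slot. The proof
allows any tie-breaking rule. For i.i.d.\ inputs with load below the F-LPF, it
also bounds an exponential moment of the queues uniformly in time.
\end{abstract}

\begin{IEEEkeywords}
Greedy Maximal Scheduling, Local Pooling, Channel Fading, Sample-Path Analysis.
\end{IEEEkeywords}

\section{Introduction}

This paper gives a simpler proof of the main theorem of \cite{RSS}, which
describes the throughput of Greedy Maximal Scheduling (GMS) over ON/OFF fading
channels. In each slot, GMS goes through the ON links from the longest queue to
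the shortest, and activates every link that does not conflict with an earlier
choice. The theorem says that a geometric quantity, the Fading Local Pooling
Factor (F-LPF), is the fraction of the throughput region that this rule can
guarantee.

The reason for stability is well understood. While a set of queues stays ahead of
all the others, GMS gives that set a maximal schedule. If the load is below the
F-LPF, one of its queues must then drain. The difficulty is that the leading set
keeps changing, and that the queue which drains need not be the longest. The
existing proofs deal with this by passing to a fluid limit, where the leading
queues are exactly tied. We show that approximate ties are enough, and that the
pigeonhole principle supplies them in the original system.

We consider a finite single-hop network with bounded arrivals and ON/OFF
channels, in which every link is ON a positive fraction of the time. Our
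contributions are the following.
\begin{enumerate}
\item We derive the achievability bound from one deterministic inequality
(Lemma~\ref{lem:back}) and a geometric series. The argument uses no fluid limit,
no Markov property and no external stability criterion. For i.i.d.\ inputs it
gives a bounded exponential moment, and hence the bounded mean that \cite{RSS}
asks for.
\item We derive the upper bound from an input defined by a single formula, under
which the longest queue is known exactly at all times and grows linearly. No
frames or rational approximations are needed.
\item Both arguments apply to the same class of inputs: each arrival process, and
the channel process, is i.i.d.\ in time, but these processes may depend on one
another. Over this class the efficiency ratio equals the F-LPF. The two halves of
the theorem of \cite{RSS} follow by inclusion.
\end{enumerate}

\subsection{Related Work}

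The MaxWeight policy of \cite{TE} is throughput optimal but expensive to compute,
which motivates the study of GMS. For networks without fading, the authors in
\cite{DW} introduced local pooling. They observed that the longest queues receive
a maximal schedule, and used the length of the longest queue as a Lyapunov
function. The authors in \cite{JLS} defined the local pooling factor and showed
that it equals the efficiency ratio. Their adversary keeps a set of queues equal,
and feeds the links that it wants GMS to select. We use all of these ideas. The
F-LPF, and the theorem that it bounds the efficiency ratio, are due to \cite{RSS}.

The stability proofs in \cite{DW,JLS,RSS} share one route. They construct a fluid
limit, identify its service rates at points of differentiability, and return to
the queues through the theorem of \cite{Dai}. That theorem gives positive
recurrence, while moment bounds are the subject of \cite{DM}. Fluid limits also
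underlie the stability regions of \cite{LN,LBX}, and the analysis in \cite{SK} of
a different greedy scheduler for fading channels. We are not aware of an earlier
proof of the local pooling bound that avoids them.

Several of our ingredients have precedents. Lemma~\ref{lem:geom}(ii) is the fading
counterpart of Lemmas 1, 2 and 4 of \cite{LBX}. Queues are split into tall and
short ones in the adversarial analysis of MaxWeight \cite{AJS,LJA}. Arrivals
correlated with the channel are used in \cite{SK} to destabilize a
non-opportunistic scheduler on two links. Bounding a queue by the maximum of a
backward random walk, and estimating that maximum by exponential moments, are
classical \cite{Loynes,Kingman}. The proofs below do not invoke any of these
results.

\section{System Model and Background}

We use the model of \cite{RSS}. The links $\cK=\{1,\dots,K\}$ are the vertices of
an interference graph, and links that transmit together must form an independent
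set. In slot $t=0,1,\dots$, the links in a set $J[t]\subseteq\cK$ are ON and have
capacity $C_l[t]=1$. The others have $C_l[t]=0$. At the end of the slot,
$A_l[t]\in\{0,1,\dots,a\}$ packets arrive at link $l$, where $a\ge1$ is a constant
that may depend on the arrival process. If $S_l[t]\in\{0,1\}$ indicates that link
$l$ is scheduled, then
\[
Q_l[t+1]=\bigl(Q_l[t]-C_l[t]S_l[t]\bigr)^{+}+A_l[t].
\]
The initial state $Q[0]$ is deterministic, and we write $V[t]=\max_l Q_l[t]$. The
network is \emph{stable} if $\sup_t\E\sum_l Q_l[t]<\infty$.

The pair of processes $(A,J)$ is called the \emph{input}. It has a rate vector
$\lambda$ and a fading structure $\pi$, which is a probability distribution on the
subsets of $\cK$. We fix $\pi$, and assume that each link belongs to some $J$ with
$\pi(J)>0$. This is implicit in \cite{RSS}, whose throughput region is otherwise
empty.

\begin{assumption}
We consider three classes of inputs.

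A1 (Long-term averages): Almost surely, the time average of each $A_l[t]$ tends to
$\lambda_l$, and the fraction of slots with $J[t]=J$ tends to $\pi(J)$ for each $J$.

A2 (Randomness): The processes $A_1,\dots,A_K$ are mutually independent and
i.i.d.\ in time, with means $\lambda_l$. The sets $J[t]$ are i.i.d.\ with law $\pi$.

A3 (Marginal randomness): Each process $A_l$ is i.i.d.\ in time with mean
$\lambda_l$, and the sets $J[t]$ are i.i.d.\ with law $\pi$. The dependence among
these $K+1$ processes is arbitrary.
\end{assumption}

Assumptions A1 and A2 are those of \cite{RSS}. Clearly A2 implies A3, and A3
implies A1 by the strong law of large numbers.

\subsection{Preliminaries}

All vectors lie in $\mathbb{R}^K$, inequalities between them are coordinatewise,
and $\one$ is the all-ones vector.

\emph{Definition 1:} For $U\subseteq\cK$, let $\cM(U)$ be the set of indicator
vectors of the maximal independent subsets of $U$, with $\cM(\emptyset)=\{0\}$. For
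nonempty $L\subseteq\cK$, let
\[
\Phi(L)=\Bigl\{\sum_{J\subseteq\cK}\pi(J)\,\eta_J\;:\;
\eta_J\in\conv\cM(J\cap L)\text{ for every }J\Bigr\}.
\]
These are the average service vectors of maximal schedules on the ON links of $L$.

\emph{Definition 2:} The throughput region is
$\Lambda=\{\lambda\ge0:\lambda\le\mu\text{ for some }\mu\in\Phi(\cK)\}$.

In \cite{RSS} the rates are required to be strictly positive. This makes no
difference here, because our unstable input has strictly positive rates.

\emph{Definition 3:} The efficiency ratio $\gamma^*(\mathrm{A}i)$ is the supremum
of those $\gamma>0$ for which GMS is stable, from every initial state, for every
input that satisfies A$i$ with $\lambda\in\gamma\Lambda$. It is $0$ if there is no
such $\gamma$.

\subsection{GMS Algorithm}

In slot $t$, link $l$ has weight $f(Q_l[t]C_l[t])$, where $f$ is strictly
increasing and $f(0)=0$. GMS schedules a link of largest weight, deletes it and its
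neighbors, and repeats until no link is left. Ties may be broken by any rule.

\section{Main Results}

The F-LPF of \cite{RSS} is
\begin{equation}\label{eq:sigma}
\sigma^*=\min_{\emptyset\ne L\subseteq\cK}\;
\inf\bigl\{\sigma:\nu\le\sigma\mu\text{ for some }\mu,\nu\in\Phi(L)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider GMS, with any tie-breaking rule, in the ON/OFF model of Section~II.

a) (Upper Bound) For every $\gamma>\sigma^*$, there are $\epsilon>0$ and an input
satisfying A3, with a strictly positive rate vector in $\gamma\Lambda$, such that
the initially empty network has $\E V[t]\ge\epsilon t$ for all $t$, and
$V[t]/t\to\epsilon$ almost surely.

b) (Achievability) For every $0<\gamma<\sigma^*$, every input satisfying A3 with
$\lambda\in\gamma\Lambda$, and every initial state, there is $\beta>0$ such that
$\sup_t\E\exp(\beta V[t])<\infty$. In particular, the network is stable.

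Consequently,
\[
\gamma^*(\mathrm{A1})\;\le\;\gamma^*(\mathrm{A3})\;=\;\sigma^*\;\le\;\gamma^*(\mathrm{A2}).
\]
\end{theorem}

\emph{Implications:} The inequalities $\gamma^*(\mathrm{A1})\le\sigma^*$ and
$\gamma^*(\mathrm{A2})\ge\sigma^*$ are parts (a) and (b) of Theorem 1 in
\cite{RSS}. Linear growth is the informative form of the upper bound, since A1
permits rare but ever longer bursts under which no scheduler keeps the queues
bounded. Taking $\pi(\cK)=1$ gives the corresponding statements without fading.

\emph{Proof Discussion:} For the upper bound, we draw the schedule that we want GMS
to use in the next slot, and give each of its links one packet. GMS removes exactly
these packets from the chosen set $L$. Any further traffic, if added to all links at
once, therefore stays in $L$ forever.

For achievability, we sort the queues and find a top group whose spread is much
smaller than its distance from the rest. Because of the distance, this group has
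been in the lead for a long time, during which one of its queues has drained.
Because the spread is small, that queue used to be longer than every queue is now.
The argument fails only if the input was atypical during this time, and we charge
such deviations to a random walk.

\section{Proofs of Results}

We first restate \eqref{eq:sigma} in the two forms that we need.

\begin{lemma}\label{lem:geom}
(i) If $\gamma>\sigma^*$, there are a nonempty set $L$, a vector $\nu\in\Phi(L)$ and
$\epsilon\in(0,1)$ with $\nu+\epsilon\one\in\gamma\Lambda$.

(ii) If $0<\gamma<\sigma^*$ and $\lambda\in\gamma\Lambda$, there is $\delta\in(0,1)$
such that, for every nonempty $L$ and every $\nu\in\Phi(L)$, some $l\in L$ has
$\nu_l>\lambda_l+2\delta$.
\end{lemma}

\begin{IEEEproof}
Every independent subset of a set extends to a maximal one. Applying this in $J$ and
in $J\cap L$, and averaging, shows that $\Phi(L)\subseteq\Lambda$, and that each vector
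of $\Lambda$ is dominated on $L$ by a vector of $\Phi(L)$. The region $\Lambda$ is
convex and closed downward in the nonnegative orthant. It contains $c\one$ for some
$c>0$, because every link is ON with positive probability. So if $0<\alpha<\alpha'$
and $x\in\alpha\Lambda$, then $x+\epsilon\one\in\alpha'\Lambda$ for all small
$\epsilon>0$.

(i) Choose $\sigma<\gamma$, $L$ and $\mu,\nu\in\Phi(L)$ with $\nu\le\sigma\mu$. Since
$\nu\ne0$, we have $\sigma>0$. Then $\nu\in\sigma\Lambda$, and the claim follows.

(ii) Choose $\sigma\in(\gamma,\sigma^*)$ and $\delta\in(0,1)$ with
$\lambda+2\delta\one\in\sigma\Lambda$. If $\nu\in\Phi(L)$ were at most
$\lambda+2\delta\one$ on $L$, then $\nu\le\sigma\mu$ for some $\mu\in\Phi(L)$. This
contradicts $\sigma<\sigma^*$.
\end{IEEEproof}

\subsection{Upper Bound}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}a]
Take $L$, $\nu$ and $\epsilon$ from Lemma~\ref{lem:geom}(i). By the definition of
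$\Phi(L)$, we can draw i.i.d.\ pairs $(J[t],u[t])$ such that $J[t]$ has law $\pi$,
$u[t]\in\cM(J[t]\cap L)$ and $\E u[t]=\nu$. Independently, draw i.i.d.\
Bernoulli($\epsilon$) variables $\xi[t]$, and set
\[
A[t]=u[t+1]+\xi[t]\,\one .
\]
This input satisfies A3 with $a=2$, and its rate vector is
$\nu+\epsilon\one\in\gamma\Lambda$. Let $Q[0]=0$ and $N[t]=\xi[0]+\dots+\xi[t-1]$. We
claim that, for $t\ge1$,
\begin{equation}\label{eq:inv}
Q[t]\le N[t]\,\one+u[t],\qquad\text{with equality on }L.
\end{equation}
This holds at $t=1$, since $Q[1]=A[0]$. Suppose that it holds at $t$. The links with
$u_l[t]=1$ are independent and have weight $f(N[t]+1)$, while all other links have
weight at most $f(N[t])$. So GMS schedules all of them first. By maximality, this
deletes every other ON link of $L$. After service, every queue is therefore at most
$N[t]$, with equality on $L$. Adding $A[t]$ gives \eqref{eq:inv} at $t+1$.

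Thus $N[t]\le V[t]\le N[t]+1$. Finally, $\E N[t]=\epsilon t$, and $N[t]/t\to\epsilon$
almost surely.
\end{IEEEproof}

\subsection{Achievability}

Take $\delta$ from Lemma~\ref{lem:geom}(ii). List the $K$ arrival processes $A_l[t]$
and the $2^K$ indicator processes of the events $\{J[t]=J\}$ as
$X_1[t],\dots,X_d[t]$. They take values in $[0,a]$. Let $x_1,\dots,x_d$ be the
corresponding rates $\lambda_l$ and $\pi(J)$. The deviation of the input in slots
$s,\dots,t-1$ is
\[
\Delta(s,t)=\sum_{i=1}^{d}\Bigl|\sum_{r=s}^{t-1}\bigl(X_i[r]-x_i\bigr)\Bigr|.
\]
Fix an integer $n$ so large that $n\ge3a/\delta$ and $a\sqrt n<\delta n/d$, and put
$H=V[0]+3an^K$. The next lemma holds on every sample path.

\begin{lemma}\label{lem:back}
If $V[t]>H$, there is $T\in\{n,n^2,\dots,n^K\}$ with $T\le t$ and
\[
V[t]\le V[t-T]+\Delta(t-T,t)-\delta T .
\]
\end{lemma}

\begin{IEEEproof}
A queue changes by at most $a$ per slot, so $V[t]>H$ forces $t>n^K$. Number the links
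so that the lengths $q_l=Q_l[t]$ satisfy $q_1\ge\dots\ge q_K$, and set $q_{K+1}=0$. Let
$k\ge1$ be the smallest index with
\[
q_{k+1}<q_1-3an^k .
\]
It exists because the index $K$ qualifies. Put $L=\{1,\dots,k\}$ and $T=n^k$. By
minimality (or trivially if $k=1$), $q_k\ge q_1-3an^{k-1}$. Since
$3a/n\le\delta\le a$, we obtain
\begin{equation}\label{eq:gap}
q_k\ge V[t]-\delta T\qquad\text{and}\qquad q_k-q_{k+1}>2aT .
\end{equation}

By the second inequality, in each slot $r=t-T,\dots,t-1$ the queues of $L$ exceed
$q_{k+1}+aT$, and the other queues do not. So the ON links of $L$ are nonempty and have
strictly larger weights than all other links. GMS schedules or deletes each of them
before it selects any other link. Hence the departures from $L$ in slot $r$ form a
vector of $\cM(J[r]\cap L)$.

Let $T_J$ be the number of these slots with $J[r]=J$, and let
$\eta_J\in\conv\cM(J\cap L)$ be the average departure vector from $L$ over them. If
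$T_J=0$, take any element of $\cM(J\cap L)$. Then $\nu=\sum_J\pi(J)\eta_J$ lies in
$\Phi(L)$, so some $l\in L$ has $\nu_l>\lambda_l+2\delta$. As $0\le\eta_{J,l}\le1$,
\[
Q_l[t]-Q_l[t-T]=\sum_{r=t-T}^{t-1}A_l[r]-\sum_J T_J\,\eta_{J,l}
\le(\lambda_l-\nu_l)T+\Delta(t-T,t).
\]
Together with the first inequality in \eqref{eq:gap}, this gives
\[
V[t]-\delta T\le Q_l[t]\le V[t-T]-2\delta T+\Delta(t-T,t),
\]
which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}b]
Fix $t$, and step backward by Lemma~\ref{lem:back} until reaching a time at which
$V\le H$. This must happen, because $V[0]\le H$. Each step is a multiple of $n$, so the
final time is $t-mn$ for an integer $0\le m\le t/n$. Add the inequalities, and use the
triangle inequality to cut each step into blocks of $n$ slots. This yields
\[
V[t]\le H+\sum_{i=1}^{d}\sum_{j=1}^{m}Y_{ij},\qquad\text{where}\quad
Y_{ij}=\Bigl|\sum_{r=t-jn}^{t-jn+n-1}\bigl(X_i[r]-x_i\bigr)\Bigr|-\frac{\delta n}{d}.
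\]
Therefore
\begin{equation}\label{eq:walk}
V[t]\le H+Z_1+\dots+Z_d,\qquad\text{where}\quad
Z_i=\max_{0\le m\le t/n}\;\sum_{j=1}^{m}Y_{ij}.
\end{equation}

We now use A3. For each fixed $i$, the variables $Y_{i1},Y_{i2},\dots$ are independent
copies of a bounded variable $Y_i$ whose law does not depend on $t$. The centered sum
over a block has variance at most $a^2n$, so $\E Y_i\le a\sqrt n-\delta n/d<0$. The
function $\theta\mapsto\E\exp(\theta Y_i)$ thus equals $1$ at zero and has a negative
derivative there. Choose $\theta>0$ with $\rho=\max_i\E\exp(\theta Y_i)<1$. Bounding
the maximum of the exponentials by their sum gives
\[
\E\exp(\theta Z_i)\le\sum_{m\ge0}\rho^m=\frac1{1-\rho}.
\]
By \eqref{eq:walk} and the convexity of the exponential,
\[
\E\exp\Bigl(\frac{\theta}{d}\,(V[t]-H)\Bigr)
\le\frac1d\sum_{i=1}^{d}\E\exp(\theta Z_i)\le\frac1{1-\rho}.
\]
None of $H$, $\theta$, $\rho$ depends on $t$, so we may take $\beta=\theta/d$.
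Stability follows from $\sum_lQ_l[t]\le KV[t]\le(K/\beta)\exp(\beta V[t])$.
\end{IEEEproof}

Parts (a) and (b) give $\gamma^*(\mathrm{A3})=\sigma^*$. The implications
A2 $\Rightarrow$ A3 $\Rightarrow$ A1 give the other two inequalities. This completes the
proof of Theorem~\ref{thm:main}.

\section{Extensions to Multiple Fading States}

The main theorem of \cite{RSS} concerns ON/OFF channels. Section V of that paper adds,
without proof, that it extends to finitely many capacity levels. In that setting the
choice of weights matters.

Let the channel state be a vector $C$ of bounded nonnegative integer capacities, and
suppose that each link has positive capacity with positive probability. Replace
$\cM(J\cap L)$ by the set of vectors that agree with $C$ on a maximal independent subset
of $\{l\in L:C_l>0\}$ and vanish elsewhere. Define $\Phi(L)$, $\Lambda$ and $\sigma^*$ as
before.

If GMS uses the weight $f(Q_l)$ when $C_l>0$, and the weight $0$ otherwise, then
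Theorem~\ref{thm:main} still holds. Lemma~\ref{lem:geom} and the invariant
\eqref{eq:inv} are unchanged: the links with $u_l[t]>0$ are still the only ones whose
queues exceed $N[t]$. For achievability, let $a$ bound the capacities as well as the
arrivals. Multiply the channel indicators in the list $X_1,\dots,X_d$, and their rates,
by $a$, which accounts for $\eta_{J,l}\le a$. In Lemma~\ref{lem:back} the queues of $L$
exceed $aT\ge a$, so they use all the service that they are offered. The rest of the
proof is the same.

With the weights $f(Q_lC_l)$, the linear growth in part (a) can fail. Take two
interfering links whose capacities are $(2,1)$ and $(1,2)$, each half of the time. Then
$\Phi(\cK)$ contains $(1,1)$ and $(\frac12,\frac12)$, so $\sigma^*\le\frac12$. Here GMS
coincides with MaxWeight. Consider any input satisfying A1 with $\lambda\in\Lambda$, and
write $\lambda\le\sum_C\pi(C)\eta_C$, with $\eta_C$ an average of service vectors of state
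$C$. The usual quadratic estimate gives
\[
\|Q[t+1]\|_2^2-\|Q[t]\|_2^2\le2\,Q[t]\cdot w[t]+O(1),\qquad
w[t]=(A[t]-\lambda)-\Bigl(\eta_{C[t]}-\sum_C\pi(C)\eta_C\Bigr).
\]
The partial sums of $w$ are $o(t)$ and $Q$ has bounded increments. Summation by parts
therefore gives $\|Q[t]\|_2^2=o(t^2)$ almost surely. We make no claim about part (b) for
these weights when there are several nonzero capacity levels.

\section{Conclusion \& Discussion}

We have reproved the F-LPF characterization of GMS for ON/OFF channels and bounded
arrivals, working directly with the queues. The upper bound comes down to the invariant
\eqref{eq:inv}, and achievability to the gap \eqref{eq:gap}. Inequality \eqref{eq:walk}
holds on every sample path, so it can be combined with other assumptions on the input.
Our constants are crude, since $H$ grows like $n^K$. It would be interesting to know how
the backlog of GMS really scales with the number of links at a fixed load below the
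F-LPF.

\end{document}
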